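\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A finite-sample Wilks theorem for Fr\'echet means\\ on spaces with curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical likelihood (EL) for the Fr\'echet mean was recently developed on the open book, whose singularities have codimension one. At the deeper singularities of phylogenetic treespace, the number of strata that meet can far exceed any sample size, so a limit theorem on a fixed space would not by itself justify the method. We show that the complexity of the singularity does not affect its validity. On every $p$-dimensional space with curvature locally bounded above, we prove a finite-sample inequality that bounds the upper tail of the EL statistic by that of $\chi^2_p$. For bounded data the critical value is inflated by a factor $1+O\{(\log n/n)^{1/2}\}$, which is optimal up to the logarithm. The constants involve no covering number, number of strata or curvature bound, and no regime of stickiness is excluded. For an adjusted EL we obtain confidence regions that are valid at every sample size, for every distribution with a known bound on its support, and that are asymptotically exact at regular points. The dimension enters the proofs only through Helly's theorem.
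\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
On a stratified space, the sampling behaviour of a Fr\'echet mean depends on the singularities near the population mean. The sample mean may stick to a stratum of low dimension, and its limit law need not be Gaussian. Central limit theorems are known for open books \cite{Hotz}, orthant spaces \cite{BL} and smoothly stratified spaces with curvature bounded above \cite{MMT}. Their limits depend on local features of the unknown distribution, which makes them difficult to use for inference.

Empirical likelihood (EL) avoids the estimation of such features in $\R^p$ \cite{Owen} and on manifolds \cite{KO}. Bharath, Le, Yan and Wood \cite{BLYW} extended it to the $p$-dimensional open book. They showed that the EL statistic converges in law to $\chi^2_p$, to $\chi^2_{p-1}$, or to an equal mixture of the two, according as the mean is non-sticky, sticky or half-sticky. They present the open book as a first step towards EL on general stratified spaces, and in particular on the phylogenetic treespace of \cite{BHV}.

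There is a reason to doubt that the method can work there. The space of rooted trees on $22$ leaves has dimension $20$, but about $10^{25}$ orthants meet at the star tree. Each orthant contributes constraints to the EL, and no sample will visit more than a negligible fraction of them. The question is therefore whether the critical value, and the sample size at which it becomes reliable, depend on the singularity or only on the dimension.

Existing methods for treespace concern confidence sets based on a log map \cite{Willis}, tests for splits and two-sample tests under stickiness \cite{LNH}, and sticking times near strata of codimension one \cite{Jaffe}. Nonasymptotic bounds on the distance between the sample and population means hold in great generality \cite{BS,BBS}, but they do not give a likelihood ratio calibration. We know of no earlier finite-sample form of Wilks' theorem on a singular space.

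\subsection{Contributions}
We show that only the dimension matters. Let $M$ have dimension $p$ and curvature locally bounded above. Suppose that the data lie within distance $r$ of a Fr\'echet mean $x_0$ and have second moment at least $\sigma^2$ in each direction at $x_0$. Theorem \ref{thm:EL} shows that the EL ratio $\mathcal R_n$ satisfies
\begin{equation}\label{eq:headline}
\pr\bigg[-2\log\mathcal R_n(x_0)>\Big(1+C\frac r\sigma\sqrt{\frac{t\log n}{n}}\Big)t\bigg]\le\pr[\chi^2_p>t]
\end{equation}
whenever $n\ge2$, $t\ge\max(p,2)$ and the factor in round brackets is at most $2$. Here $C$ is an absolute constant. The theorem also covers unbounded data.

We derive \eqref{eq:headline} from Theorem \ref{thm:main}, which concerns an adjusted EL and needs no condition on $n$ or $\sigma$. Corollary \ref{cor:regions} turns it into confidence regions with guaranteed coverage. On treespace the results allow the mean to lie on or near a stratum of any codimension, and the number of leaves to grow with $n$.

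The usual tools for such results are a uniform law of large numbers, or integration of the likelihood against a reference measure. Section \ref{sec:examples} shows that neither gives bounds that are uniform over spaces, even in dimension two. We work instead with the volume of a convex body in $\R^n$ that has one coordinate for each observation. By Helly's theorem, each point of this body selects a Lagrange multiplier that is determined by at most $p$ observations. This gives a leave-one-out inequality with the correct number of degrees of freedom (Lemma \ref{lem:loo}). A second use of Helly's theorem bounds the total influence of the observations by a multiple of $p$ (Lemma \ref{lem:influence}). Stein's method then gives the chi-square tail.

\section{Empirical likelihood on the Euclidean space}
For i.i.d.\ observations $X_1,\ldots,X_n$ in $\R^p$, the EL ratio $\mathcal R_n(x)$ is the maximum of $\prod_i nq_i$ over probability vectors $q$ with $\sum_iq_i(X_i-x)=0$.

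\begin{theorem}[Wilks' theorem on $\R^p$ \cite{Owen}]\label{thm:owen}
If $X_1$ has mean $x_0$ and a finite nonsingular covariance matrix, then $-2\log\mathcal R_n(x_0)$ converges in distribution to $\chi^2_p$, and the associated Lagrange multiplier is $O_p(n^{-1/2})$.
\end{theorem}

Since $\mathcal R_n$ vanishes outside the convex hull of the data, no finite critical value is valid for every $n$ \cite{Tsao}. One remedy is to add a pseudo-observation \cite{CVA}. Another is to maximise over all distributions on a known set, which gives the statistic called $\mathrm{KL}_{\inf}$ \cite{HT}. Our adjustment is of this second kind.

Integrating over the multiplier, as for Cover's universal portfolio \cite{Cover}, gives critical values for $\mathrm{KL}_{\inf}$ of order $p\log n$. The logarithm has been removed for the multinomial distribution \cite{Agrawal} and for a one-sided hypothesis on a scalar mean \cite{Ming,ZD}. Finite-sample forms of Wilks' theorem are also known for smooth parametric models \cite{AR}. Without regularity conditions the logarithm can be unavoidable, as it is in logistic regression \cite{CPZ}.

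\section{Spaces with curvature bounded above}
\subsection{Background}
Throughout, $(M,d)$ is a complete separable geodesic space in which each point has a neighbourhood that is CAT($\kappa$) for some $\kappa$; see \cite{BH}. Examples are complete Riemannian manifolds and separable \emph{Hadamard spaces}, that is, complete CAT(0) spaces. The latter include open books, treespace and CAT(0) orthant spaces. By the dimension of a space we mean the supremum of the covering dimensions of its compact subsets. For a stratified space this is the dimension of a largest stratum.

Let $\Sigma_x$ be the completed space of directions at $x$. The tangent cone $T_x$ is the Euclidean cone over $\Sigma_x$. It is a separable Hadamard space \cite[II.3.19]{BH}. We denote its apex by $o$ and write
\[
|v|=d(o,v),\qquad \langle v,y\rangle=|v|\,|y|\cos\angle(v,y),\qquad v,y\in T_x .
\]
Kleiner \cite[Theorem A]{Kleiner} proved that, under an upper curvature bound, our notion of dimension agrees with geometric dimension. Consequently $\dim\Sigma_x\le\dim M-1$, and so $\dim T_x\le\dim M$. We use the dimension only through the following result; see also \cite[Proposition 5.3]{Kleiner}.

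\begin{theorem}[Helly's theorem {\cite[Theorem 1.1]{Ivanov}}]\label{thm:helly}
In a Hadamard space of dimension at most $p$, a finite family of convex sets has a common point whenever every subfamily with at most $p+1$ members does.
\end{theorem}

\subsection{Fr\'echet mean and its relationship to the tangent cone}
Let $\log_xz\in T_x$ have length $d(x,z)$ and the direction of a shortest path from $x$ to $z$. If shortest paths are not unique, we suppose that a Borel choice has been made; any such choice is allowed.

Let $X$ have a distribution $\mu$ with a finite second moment. A Fr\'echet mean of $\mu$ is a minimiser $x_0$ of $x\mapsto E\,d(x,X)^2$. It need not be unique. If $\gamma$ is a unit-speed geodesic leaving $x_0$ in direction $u$, the first variation formula \cite[II.3.6]{BH} and the triangle inequality give
\[
\limsup_{s\downarrow0}\frac{d(\gamma(s),z)^2-d(x_0,z)^2}{2s}\le-\langle u,\log_{x_0}z\rangle .
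\]
By Fatou's lemma, homogeneity and continuity,
\begin{equation}\label{eq:foc}
E\langle v,\log_{x_0}X\rangle\le0\qquad\text{for all }v\in T_{x_0}.
\end{equation}
In a Hadamard space $\log_{x_0}$ is $1$-Lipschitz, and it follows that \eqref{eq:foc} characterises the mean.

For a unit vector $u$ we have $\langle v,u\rangle=\lim_{s\to\infty}\{s-d(v,su)\}$. Hence $v\mapsto\langle v,y\rangle$ is concave along geodesics, $|y|$-Lipschitz and positively homogeneous. These three properties take the place of linearity.

\section{Intrinsic empirical likelihood}
\subsection{Definition and dual form}
Let $X_1,\ldots,X_n$ be i.i.d.\ with distribution $\mu$. For $x\in M$ and $R\ge0$, put $Y_i=\log_xX_i$ and define
\begin{equation}\label{eq:primal}
\mathcal R_n(x;R)=\max\prod_{i=1}^nnq_i\quad\text{subject to}\quad
\begin{cases}
q_i\ge0,\quad\sum_iq_i\le1,\\
\sum_iq_i\langle v,Y_i\rangle\le R|v|\big(1-\sum_iq_i\big)\ \text{ for all }v\in T_x.
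\end{cases}
\end{equation}
Write $W_n(x;R)=-2\log\mathcal R_n(x;R)$.

The \emph{ordinary} EL is $\mathcal R_n(x)=\mathcal R_n(x;0)$. When it is positive, the optimal weights sum to one. On a Hadamard space its constraints say that $x$ is the Fr\'echet mean of $\sum_iq_i\delta_{X_i}$, so on the open book it is the EL of \cite{BLYW}. For $R>0$ we call \eqref{eq:primal} the \emph{adjusted} EL. In $\R^p$ the adjustment allows the unassigned mass to be placed anywhere within distance $R$ of $x$.

Although there are infinitely many constraints, the Lagrange multiplier is a single point of the tangent cone.

\begin{proposition}[Dual form]\label{prop:dual}
With the conventions $1/0=\infty$ and $\log s=-\infty$ for $s\le0$,
\[
W_n(x;R)=2\sup\Big\{\sum_{i=1}^n\log\big(1+\langle v,Y_i\rangle\big):\ v\in T_x,\ |v|\le1/R\Big\}.
\]
\end{proposition}

\subsection{Finite-sample results}
Let $x_0$ be any Fr\'echet mean of $\mu$, and let $p\ge1$ be an integer with $\dim T_{x_0}\le p$, for example $p=\dim M$. The letter $C$ denotes absolute constants.

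\begin{theorem}[Finite-sample Wilks theorem]\label{thm:main}
Suppose that $d(x_0,X)\le r$ almost surely. Let $R\ge r>0$ and $\rho=r/R$. The following hold for every $n\ge1$.
\begin{enumerate}
\item[(i)] For $0<\theta<1$,
\[
E\exp\Big\{\frac\theta2W_n(x_0;R)\Big\}\le\frac{(1+\rho)^{\theta p}}{(1-\theta)^p}.
\]
\item[(ii)] For $t\ge\max(p,2)$,
\[
\pr\Big[W_n(x_0;R)>\big(1+C\rho\sqrt{\log(e/\rho)}\,\big)t\Big]\le\pr[\chi^2_p>t].
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Ordinary EL]\label{thm:EL}
Write $Y=\log_{x_0}X$. For $r>0$ put
\[
\sigma^2=\inf_{|u|=1}E\big[\langle u,Y\rangle^2\one\{|Y|\le r\}\big],\qquad b=E\big[|Y|\one\{|Y|>r\}\big],
\]
and suppose that $\sigma>0$. For $n\ge2$ and $t\ge\max(p,2)$ put
\[
\delta=\frac r\sigma\sqrt{\frac{t\log n}n}+\frac b\sigma\sqrt{\frac nt}.
\]
If $C\delta\le1$, then
\[
\pr\big[-2\log\mathcal R_n(x_0)>(1+C\delta)t\big]\le\pr[\chi^2_p>t]+n\,\pr[|Y|>r].
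\]
\end{theorem}

\begin{remark}
For bounded data Theorem \ref{thm:EL} is \eqref{eq:headline}. Suppose instead that $E|Y|^k<\infty$ for some $k>2$ and that $\inf_{|u|=1}E\langle u,Y\rangle^2>0$. Then the choice $r=n^a$ with $1/k<a<1/2$ makes both error terms polynomially small.
\end{remark}

\begin{remark}[Sharpness]
The degrees of freedom cannot be reduced, by Theorem \ref{thm:owen}. The inflation factors have the right order in $\rho$ and in $n$, apart from the logarithms. To see this, take $X$ uniform on $\{-1,1\}\subset\R$, $n=4k^2$ and $\rho=1/k$. If $|\sum_iX_i|\ge2\sqrt n$, the multiplier $\pm\rho$ shows that $W_n(0;0)\ge W_n(0;1/\rho)>4$. By the lattice Edgeworth expansion this event has probability $\pr[\chi^2_1>4]+\{c+o(1)\}n^{-1/2}$ with $c>0$. So the factor must exceed $1$ by a multiple of $\rho=2n^{-1/2}$. We do not know whether the logarithms are needed. The bounds are necessarily one-sided, since the statistic converges to zero at a sticky mean of the 3-spider \cite{BLYW}.
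\end{remark}

\begin{remark}[Medians]\label{rem:scores}
Call a random function $f$ on $T_{x_0}$ a \emph{score} if it is concave, $1$-Lipschitz and positively homogeneous, and if $Ef(v)\le0$ for all $v$. We prove Theorem \ref{thm:main} for
\begin{equation}\label{eq:Wrho}
W(\rho)=2\max_{|v|\le\rho}\sum_{i=1}^n\log\{1+f_i(v)\},\qquad0<\rho\le1,
\end{equation}
where $f_1,\ldots,f_n$ are any independent scores. The stated theorem is the case $f_i(v)=\langle v,Y_i\rangle/r$. If $x_0$ is a Fr\'echet median, the argument for \eqref{eq:foc} shows that $\langle v,Y_i\rangle/|Y_i|$, read as $-|v|$ when $Y_i=o$, is a score. For medians the bounds therefore need no assumption on the support.
\end{remark}

\section{Calibration of confidence regions}
Suppose that we know a number $r$ with $d(x_0,X)\le r$ almost surely. On a Hadamard space we may take the diameter of any set that carries $\mu$. For $R\ge r$ and $c>0$, put $\rho=r/R$ and
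\[
\mathcal C(c)=\big\{x\in M:\ \max_id(x,X_i)\le r,\ \ W_n(x;R)\le c\big\}.
\]
Let $c_p(\alpha)$ be the upper $\alpha$-quantile of $\chi^2_p$.

\begin{corollary}\label{cor:regions}
\begin{enumerate}
\item[(i)] For all $n$ and $0<\alpha<1$, the region $\mathcal C(c)$ contains $x_0$ with probability at least $1-\alpha$ when
\begin{equation}\label{eq:explicit}
c=2p\{1+\log(1+\rho)\}+\sqrt{8p\log(1/\alpha)}+2\log(1/\alpha).
\end{equation}
\item[(ii)] For $\alpha\le0.15$ the same holds with $c=\{1+C\rho\sqrt{\log(e/\rho)}\}c_p(\alpha)$. If moreover $R=rn^{1/4}$, $T_{x_0}=\R^p$ and $Y$ has a nonsingular covariance matrix, then the coverage tends to $1-\alpha$.
\item[(iii)] For $\alpha\le0.1$ and $n\ge2$, the ordinary region $\{x:-2\log\mathcal R_n(x)\le c_p(\alpha)\}$ has coverage at least
\[
1-\alpha-C_\alpha\,p\,\frac r\sigma\sqrt{\frac{\log n}n},
\]
where $C_\alpha$ depends only on $\alpha$.
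\item[(iv)] If $M$ is a Hadamard space, then $\mathcal C(c)$ lies within distance $r\sqrt{2c/n}+Rc/n$ of the sample Fr\'echet mean.
\end{enumerate}
\end{corollary}

\begin{remark}
Both $M$ and $\mu$ may change with $n$. If $r^2/\sigma^2=O(p)$, part (iii) gives asymptotic validity when $p^3\log n=o(n)$. Up to the logarithm, this is the growth condition obtained in \cite{HMV} for Euclidean data with bounded coordinates.
\end{remark}

\begin{remark}
We have not tried to make $C$ small. At moderate sample sizes, \eqref{eq:explicit} is the critical value to use when a guarantee is required.
\end{remark}

\section{Illustrations}
\subsection{Phylogenetic treespace}
The space of rooted trees on $k$ leaves has dimension $p=k-2$ and $(2k-3)!!$ orthants of top dimension. The table compares \eqref{eq:explicit}, for $\alpha=0.05$ and $R=r$, with the chi-square quantile. At a regular point, the last column is the asymptotic ratio of the diameters of the two regions.
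\begin{center}
\begin{tabular}{c|c|c|c|c|c}
Leaves&Orthants&$p$&$c_p(0.05)$&$c$ in \eqref{eq:explicit}&$\{c/c_p(0.05)\}^{1/2}$\\
\hline
3&3&1&3.84&14.3&1.9\\
5&105&3&7.81&24.6&1.8\\
12&$1.4\times10^{10}$&10&18.31&55.3&1.7\\
22&$1.3\times10^{25}$&20&31.41&95.6&1.7
\end{tabular}
\end{center}

\subsection{Two spaces on which the Euclidean arguments fail}\label{sec:examples}
Consider the spider with $k$ legs, and any probability measure on the unit ball of multipliers at its centre. Some open leg has mass at most $1/k$. If all observations lie at distance one along that leg, then $\prod_i(1+\langle v,Y_i\rangle)$ has maximum $2^n$ but integral at most $1+2^n/k$. So, uniformly in $k$, no reference measure makes the integral comparable with the maximum.

Next consider the bipartite graph with vertices $a_1,\ldots,a_{2k}$ and, for each $k$-element set $A\subset\{1,\ldots,2k\}$, a vertex $b_A$ joined to those $a_j$ with $j\in A$. Give each edge length $\pi/2$. The cone over this graph is a two-dimensional CAT(0) orthant space. Let $\mu$ be uniform on the unit vectors $a_j$. Every unit vector has inner product $-1$ with at least half of the $a_j$. Thus the mean is the apex, $r=1$ and $\sigma^2\ge1/2$. If $n\le k$, some $A$ contains every observed index. Then $\langle b_A,Y_i\rangle=0$ for all $i$, although $E\langle b_A,Y\rangle=-1/2$. Neither first nor second empirical moments are uniformly close to their expectations. Nevertheless \eqref{eq:headline} holds with $p=2$ and $r/\sigma\le\sqrt2$, whatever the value of $k$.

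\appendix
\section{Definitions and properties}
\subsection{CAT(0) spaces}
We use the following standard properties of the Hadamard space $T=T_{x_0}$; see \cite[Chapter 2]{Bacak}.
\begin{enumerate}
\item[(H1)] Along a geodesic, $|v_s|^2\le(1-s)|v_0|^2+s|v_1|^2-s(1-s)d(v_0,v_1)^2$. A nonempty closed convex set has a unique point nearest to $o$, and minimising sequences converge to it.
\item[(H2)] An upper semicontinuous concave function with values in $[-\infty,\infty)$ attains its maximum on any closed ball.
\item[(H3)] Given finitely many points $v_k$ of a convex set and probability weights $\theta_k$, there is a point $v$ of the set such that $f(v)\ge\sum_k\theta_kf(v_k)$ for every concave $f$. It is obtained by repeated interpolation along geodesics.
\end{enumerate}

\subsection{The gamma distribution}
Let $G_m$ be the gamma distribution function with shape $m$ and unit scale, and let $\bar G_m=1-G_m$. Thus $\pr[\chi^2_p>t]=\bar G_{p/2}(t/2)$. The usual lower bound on the normal tail gives
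\begin{equation}\label{eq:chilower}
\pr[\chi^2_p>t]\ge\sqrt{\frac2\pi}\,\frac{\sqrt t}{1+t}\,e^{-t/2}\ge e^{-t},\qquad t\ge2 .
\end{equation}
Part (ii) of the next lemma describes the solution of the gamma Stein equation \cite{Luk}.

\begin{lemma}\label{lem:gamma}
Let $x\ge\max(m,1)$.
\begin{enumerate}
\item[(i)] For $a\ge1$, we have $\bar G_m(ax)\le\bar G_m(x)/a$ and $\bar G_{am}(a^2x)\le\bar G_m(x)$.
\item[(ii)] There is a bounded, continuous, positive function $h$ on $[0,\infty)$ with the following properties. Its logarithmic derivative $\gamma_0$, taken from the left at $x$, lies in $[0,1]$ on $[0,x]$ and in $[-1,0]$ on $(x,\infty)$. On each of these intervals $\gamma_0$ is nondecreasing and $2$-Lipschitz. Finally,
\begin{equation}\label{eq:stein}
h(s)\{s-s\gamma_0(s)-m\}=\one\{s>x\}-\bar G_m(x).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By a change of variable,
\[
\frac{G_m(s)}{sG_m'(s)}=\int_0^1(1-u)^{m-1}e^{su}\,du,\qquad
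\frac{\bar G_m(s)}{sG_m'(s)}=\int_0^\infty(1+u)^{m-1}e^{-su}\,du .
\]
For $s\ge\max(m,1)$, the logarithmic derivative in $u$ of the second integrand is at most $-1$. So that integral is at most $1$, and the normalised integrand is the density of a variable stochastically smaller than a standard exponential.

Take $h(s)=G_m(s\wedge x)\bar G_m(s\vee x)/\{sG_m'(s)\}$. Differentiating $sG_m'(s)h(s)$ gives \eqref{eq:stein}. On the two intervals, $\gamma_0$ is respectively the mean of $u$ and of $-u$ under the normalised integrand, and $\gamma_0'$ is the variance. This proves (ii).

For (i), put $H=xG_m'(x)/\bar G_m(x)\ge1$. Since $x\,\partial_x\log\bar G_m(x)=-H$, the first inequality follows by integration. If $\Gamma$ has law $G_m$, then $E[\Gamma\mid\Gamma>x]=m+H$ and $E\log\Gamma\ge\log m-1/m$. By Jensen's inequality,
\[
m\,\partial_m\log\bar G_m(x)=m\{E[\log\Gamma\mid\Gamma>x]-E\log\Gamma\}\le H+1\le2H.
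\]
Applied at the points $(am,a^2x)$, this shows that $\bar G_{am}(a^2x)$ is nonincreasing in $a\ge1$.
\end{proof}

\section{Proofs}
\subsection{Proof of Proposition \ref{prop:dual}}
Put $g_i(v)=1+\langle v,Y_i\rangle$. For $R>0$, the constraints on $q\ge0$ say that $\sum_iq_ig_i(v)\le1$ whenever $|v|\le1/R$. If all $g_i(v)$ are positive, the arithmetic--geometric mean inequality gives $\prod_inq_i\le1/\prod_ig_i(v)$.

Conversely, let $\hat v$ maximise $\sum_i\log g_i$ on this ball, using (H2). For $v$ in the ball and small $s>0$, concavity gives
\[
\sum_i\log\{(1-s)g_i(\hat v)+sg_i(v)\}\le\sum_i\log g_i(\hat v).
\]
Differentiating at $s=0$ yields $\sum_ig_i(v)/g_i(\hat v)\le n$. So $q_i=1/\{ng_i(\hat v)\}$ is feasible and attains the bound. As $R\downarrow0$, the compact feasible sets in \eqref{eq:primal} decrease to the feasible set for $R=0$. The maxima therefore converge, which gives the remaining case.\qed

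\subsection{Proof of Theorem \ref{thm:main}(i)}\label{sec:volumes}
Write $[n]=\{1,\ldots,n\}$. Let $K$ be $T$ or a closed ball about $o$, and let $g_1,\ldots,g_n$ be continuous concave functions on $K$. For $I\subset[n]$ and thresholds $(w_i)_{i\in I}$, let $v_I(w)$ be the point nearest to $o$ in
\[
\{v\in K:\ g_i(v)\ge w_i\text{ for all }i\in I\},
\]
when this set is nonempty. The following argument is familiar from random convex programming \cite{CC}.

\begin{lemma}\label{lem:basis}
If $v_{[n]}(w)$ exists, there is a set $J(w)\subset[n]$ with at most $p$ elements such that $v_I(w)=v_{[n]}(w)$ for all $I\supset J(w)$.
\end{lemma}

\begin{proof}
Let $s=\max_{|J|\le p}|v_J(w)|$. Consider the $n$ sets $\{v\in K:g_i(v)\ge w_i\}$ and the ball $\{|v|\le s\}$. Any $p+1$ or fewer of them intersect, so by Theorem \ref{thm:helly} they all do. Hence $|v_{[n]}(w)|\le|v_J(w)|$ for some $J$ with $|J|\le p$. Uniqueness of nearest points finishes the proof.
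\end{proof}

We take $J(w)$ to be the first such set in a fixed ordering. If the inequalities that define $v_I(w)$ can be satisfied strictly, then by (H1) this point is a limit of nearly optimal points from a fixed countable dense set. It is therefore measurable in $w$ and the $g_i$. The other values of $w$ form a null set in the integrals below.

Now let $f_1,\ldots,f_n$ be independent scores and $g_i=1+f_i$. Let $K$ be the ball of radius $B-1$, where $1<B\le2$, so that $0\le g_i\le B$ on $K$. Define
\[
\cB_I=\{w\in[0,\infty)^I:\text{ some }v\in K\text{ has }g_i(v)\ge w_i\text{ for all }i\in I\},\qquad V_I=\vol(\cB_I).
\]
Put $V_\emptyset=1$, $\cB=\cB_{[n]}$ and $V=V_{[n]}$. Each $\cB_I$ is convex, contains $[0,1]^I$, and is closed under decreasing the coordinates towards zero. Also $V_{I\cup I'}\le B^{|I'|}V_I$. For $S\subset[n]$ set
\[
a_S=\frac1{V_{S^c}}\int_{\cB_{S^c}}\prod_{i\in S}g_i\{v_{S^c}(w)\}\,dw .
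\]
This is a split likelihood ratio in the sense of \cite{WRB}: the multiplier is chosen without looking at the observations in $S$. By independence,
\begin{equation}\label{eq:evalue}
E[a_S\mid f_i,\ i\notin S]\le1 .
\end{equation}
Write $E_S$ for the average over a random set $S$ that contains each index independently with probability $\theta$. The second inequality below combines the contraction argument of \cite{BK} with the decomposition of anti-blocking bodies into coordinate pieces; see \cite{ASS}.

\begin{lemma}\label{lem:volume}
For all $S\subset[n]$ and $v\in K$,
\begin{gather}
V_{S^c}\,a_S\ge\vol\{w\in\cB:\ J(w)\cap S=\emptyset\},\label{eq:vol1}\\
E_S\Big[V_{S^c}\prod_{i\in S}g_i(v)\Big]\le V.\label{eq:vol2}
\end{gather}
\end{lemma}

\begin{proof}
If $w\in\cB$ and $J(w)\cap S=\emptyset$, then $v_{S^c}(w)=v_{[n]}(w)$. Hence $w_{S^c}\in\cB_{S^c}$ and $0\le w_i\le g_i\{v_{S^c}(w)\}$ for $i\in S$. Fubini's theorem gives \eqref{eq:vol1}.

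Let $z=(g_i(v))_{i\le n}\in\cB$. The sets
\[
\prod_{i\in S}[0,\theta z_i)\times\big\{\theta z_{S^c}+(1-\theta)\cB_{S^c}\big\},\qquad S\subset[n],
\]
are disjoint, because on each of them $S=\{i:w_i<\theta z_i\}$. Each of their points lies coordinatewise below a point of $\theta z+(1-\theta)\cB\subset\cB$, and so belongs to $\cB$. Adding their volumes gives \eqref{eq:vol2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Take $B=1+\rho$. Apply \eqref{eq:vol2} at a maximiser of \eqref{eq:Wrho}, and use Jensen's inequality, to get
\[
\tfrac\theta2W(\rho)+E_S\log V_{S^c}\le\log V .
\]
Fix $J$ with $|J|\le p$. Given $S\cap J=\emptyset$, the set $S$ has the unconditional law of $S\setminus J$. Moreover $V_{(S\setminus J)^c}\le B^{|S\cap J|}V_{S^c}$. By Jensen's inequality again,
\begin{align*}
E_S\frac{\one\{S\cap J=\emptyset\}}{V_{S^c}}
&\ge(1-\theta)^p\exp\{-\theta p\log B-E_S\log V_{S^c}\}\\
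&\ge\frac{(1-\theta)^p}{B^{\theta p}\,V}\,e^{\theta W(\rho)/2}.
\end{align*}
Put $J=J(w)$ and integrate over $w\in\cB$. By \eqref{eq:vol1},
\[
E_Sa_S\ge(1-\theta)^pB^{-\theta p}e^{\theta W(\rho)/2}.
\]
The left side has expectation at most $1$, by \eqref{eq:evalue}.
\end{proof}

\subsection{Two leave-one-out inequalities}
We keep the notation of Section \ref{sec:volumes} and write $a_i=a_{\{i\}}$. The first lemma replaces integration by parts. Leave-one-out sums like its left side are used for a scalar mean in \cite{ZD}.

\begin{lemma}\label{lem:loo}
For every $v\in K$ and all numbers $\psi,\psi_1,\ldots,\psi_n\ge0$,
\[
\sum_i(a_i-1)\psi_i^2\ge\psi^2\sum_if_i(v)-\sum_i\big\{\psi\sqrt{g_i(v)}-\psi_i\big\}^2-Bp\max_i\psi_i^2 .
\]
\end{lemma}

\begin{proof}
Let $\beta_i=V/V_{[n]\setminus\{i\}}\le B$, and let $\pi_i$ be the proportion of $\cB$ on which $i\in J(w)$. Then $\sum_i\pi_i\le p$. By \eqref{eq:vol1}, $a_i\ge(1-\pi_i)\beta_i\ge\beta_i-B\pi_i$.

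Inequality \eqref{eq:vol2} is an equality at $\theta=0$. Differentiating there gives $\sum_ig_i(v)/\beta_i\le n$. Since $\beta_i\psi_i^2+\psi^2g_i(v)/\beta_i\ge2\psi\psi_i\sqrt{g_i(v)}$, we obtain
\begin{align*}
\sum_i(\beta_i-1)\psi_i^2&\ge\sum_i\big\{2\psi\psi_i\sqrt{g_i(v)}-\psi^2-\psi_i^2\big\}\\
&=\sum_i\Big[\psi^2f_i(v)-\big\{\psi\sqrt{g_i(v)}-\psi_i\big\}^2\Big].
\end{align*}
Subtracting $B\sum_i\pi_i\psi_i^2$ proves the lemma.
\end{proof}

The second lemma is deterministic. It extends to concave functions on $T$ the fact that the leverages in a linear regression sum to the number of parameters. Its proof counts degrees of freedom by the divergence of a fit, as in \cite{MW}.

\begin{lemma}\label{lem:influence}
Let $K$ be a closed ball about $o$, and let $k_0,k_1,\ldots,k_n$ be Lipschitz concave functions on $K$ with a common zero. Suppose that $\sum_{j=0}^nk_j\le0$ on $K$, and that $k_j\ge-1$ for $j\ge1$. Then, for any $v_1,\ldots,v_n\in K$,
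\[
\sum_{i=1}^n\bigg[k_0(v_i)+\sum_{j\in[n]\setminus\{i\}}\Big\{k_j(v_i)-\frac3{16}k_j(v_i)^2\Big\}\bigg]\le64p .
\]
\end{lemma}

\begin{proof}
Put $\phi_j=nk_j$ and fix $\eta>0$. For $u\in\R^n$, let $v(u)$ minimise over $K$ the convex function
\[
H_u(v)=\frac12\sum_{j=1}^n\{u_j-\phi_j(v)\}_+^2-\frac12\phi_0(v)+\eta|v|^2 .
\]
By (H1), $H_u(v)\ge H_u\{v(u)\}+\eta\,d(v,v(u))^2$. The Lipschitz constant of $H_u-H_{u'}$ is at most a fixed multiple of $\|u-u'\|$. It follows that $u\mapsto v(u)$ is Lipschitz. Hence so are $|v(u)|^2$ and $z_j(u)=\phi_j\{v(u)\}$, $0\le j\le n$.

\smallskip
\emph{Step 1: for almost every $u$,}
\begin{equation}\label{eq:div}
\partial_jz_j\ge0\quad(j\in[n]),\qquad\sum_{j=1}^n\partial_jz_j\le p .
\end{equation}
Let $\tau_j(u)=\{u_j-z_j(u)\}_+$. Along the geodesic from $v(u)$ to any $v$, bound each of $\phi_j$ and $-|\cdot|^2$ from below by its linear interpolation. Differentiating the resulting upper bound for $H_u$ at the starting point shows that $v(u)$ maximises the concave function
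\[
\Psi_u=\sum_{j=1}^n\tau_j(u)\phi_j+\tfrac12\phi_0-\eta|\cdot|^2 .
\]
Adding this optimality condition at two points gives
\begin{equation}\label{eq:monotone}
\sum_{j=1}^n\{\tau_j(u)-\tau_j(u')\}\{z_j(u)-z_j(u')\}\ge0 .
\end{equation}

By convexity of $s\mapsto s_+^2$, the optimality condition is also sufficient. So if $\tau_j(u)=0$, then $v(u)$ minimises $H_u$ with its $j$th term deleted, and is determined by the other coordinates of $u$. Therefore the set $\{u_j=z_j(u)\}$ is null, and $\partial_jz_j=0$ on the open set $\{u_j<z_j(u)\}$.

Fix $u$ outside these null sets at which all the Lipschitz real functions above are differentiable. Let $I=\{j:\tau_j(u)>0\}$ and $D=(\partial_lz_j)_{j,l\in I}$. For $s\in\R^I$, \eqref{eq:monotone} gives $s^\top Ds\ge\|Ds\|^2$. Thus $D$ has a nonnegative diagonal and operator norm at most $1$, so its trace is at most its rank.

Suppose that the rank exceeds $p$, and let $J\subset I$ index $p+1$ independent rows. With $u$ fixed, consider the $p+2$ concave functions
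\[
\zeta_j=\tau_j(u)\{\phi_j-z_j(u)\}\quad(j\in J),\qquad
\zeta_*=\Psi_u-\Psi_u\{v(u)\}-\sum_{j\in J}\zeta_j .
\]
They vanish at $v(u)$, and their sum is nonpositive on $K$. The differential at $u$ of the map $u'\mapsto\zeta\{v(u')\}\in\R^{p+2}$ therefore takes values in the hyperplane of vectors with zero sum. By the choice of $J$, it maps onto this hyperplane. Hence any $p+1$ of the functions are simultaneously positive at some $v(u')$. By Theorem \ref{thm:helly}, all $p+2$ are positive at some point of $K$. This contradiction proves \eqref{eq:div}.

\smallskip
\emph{Step 2: an upper bound for a random $u$.}
Put $A_{ij}=k_j(v_i)$ and
\[
c_j=\frac1{16}\sum_{i\in[n]\setminus\{j\}}A_{ij}\quad(0\le j\le n),\qquad
\mathcal A=\sum_{i,j\in[n],\ i\ne j}A_{ij}^2 .
\]
Let $Z_1,\ldots,Z_n$ be independent and uniform on $[-2,2]$, and take $u_j=Z_j+c_j$. The variables $\xi_i=\one\{Z_i<-1\}$ have mean $1/4$ and variance $3/16$.

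Apply (H3), with weight $\xi_i/(4n)$ on $v_i$ and the remaining weight on the common zero. This gives $v'\in K$ with $\phi_j(v')\ge\frac14\sum_i\xi_iA_{ij}$ for all $j\ge0$. For $j\ge1$, since $A_{jj}\ge-1$,
\[
u_j-\phi_j(v')\le Z_j+\tfrac14\xi_j-N_j,\qquad N_j=\frac14\sum_{i\ne j}\big(\xi_i-\tfrac14\big)A_{ij}.
\]
Here $(Z_j+\xi_j/4)_+=(Z_j)_+$, and $N_j$ is centred and independent of $Z_j$. Using $(a-N)_+^2\le a_+^2-2a_+N+N^2$, we obtain
\begin{equation}\label{eq:upperH}
E\min H_u\le\frac12\sum_{j=1}^nE(Z_j)_+^2+\frac3{512}\mathcal A-\frac12c_0+\eta\sup_K|v|^2 .
\end{equation}

\smallskip
\emph{Step 3: a lower bound.}
By \eqref{eq:div}, $z_j$ is nondecreasing in $Z_j$. Its value at $Z_j=2$ is independent of $Z_j$ and has expectation at most $Ez_j+4E\partial_jz_j$. Since $E(Z_j)_+=1/2$,
\[
E[(Z_j)_+z_j]\le\tfrac12Ez_j+2E\partial_jz_j .
\]
Also $\frac12(Z_j+c_j-z_j)_+^2\ge\frac12(Z_j)_+^2+(Z_j)_+(c_j-z_j)$. Summing, and using \eqref{eq:div} and $\sum_{j=0}^nz_j\le0$, gives
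\[
E\min H_u\ge\frac12\sum_{j=1}^nE(Z_j)_+^2+\frac12\sum_{j=1}^nc_j-2p .
\]
Compare this with \eqref{eq:upperH} and let $\eta\downarrow0$. We get $\frac12\sum_{j=0}^nc_j-\frac3{512}\mathcal A\le2p$. Multiplication by $32$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}
Part (i) with $\theta=1/2$ gives, for every radius $\rho'\le1$,
\begin{equation}\label{eq:crude}
\pr[W(\rho')\ge y]\le3^pe^{-y/4}.
\end{equation}
Put $\Lambda=\log(e/\rho)$ and $\varepsilon=16\rho\sqrt\Lambda$. By \eqref{eq:crude} and \eqref{eq:chilower}, $\pr[W(\rho)>9t]\le\pr[\chi^2_p>t]$. After enlarging $C$, we may therefore assume that $\varepsilon$ is less than a small absolute constant. All constants implied by $O(\cdot)$ below are absolute.

\smallskip
\emph{Step 1: a quadratic statistic.}
Let $\lambda=t/(4\rho^2)$, and define
\[
L(v)=\sum_if_i(v),\qquad Q(v)=\sum_if_i(v)^2,\qquad
N(v)=\max\Big\{Q(v),\frac{Q(v)+\lambda|v|^2}2\Big\}.
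\]
For $1/2\le\omega\le1$, the function
\[
\Phi_\omega(v)=\sum_i\Big\{f_i(v)-\frac\omega2f_i(v)^2\Big\}-\frac{1-\omega}2\lambda|v|^2
\]
is concave on the ball $\{|v|\le\varepsilon\}$, because $s-\omega s^2/2$ is concave and increasing for $s\le1$. We have $L-N/2=\min_\omega\Phi_\omega$. Let
\[
U=\max_{|v|\le\varepsilon}\{L(v)-N(v)/2\}\ge0 .
\]
We claim that, for $y\ge t/2$,
\begin{equation}\label{eq:WU}
W(\rho)>2(1+\rho)y\quad\Longrightarrow\quad U>y .
\end{equation}
Indeed, $\log(1+s)\le s-s^2/\{2(1+\rho)\}$ for $-1<s\le\rho$. Dividing a maximiser of \eqref{eq:Wrho} by $1+\rho$ therefore gives $v$ with $|v|\le\rho$ and $L(v)-Q(v)/2>y$. If $Q(v)\ge\lambda|v|^2$, then $N(v)=Q(v)$ and the claim holds. Otherwise $N(v)\le\lambda\rho^2\le y/2$, and $L(2v)-N(2v)/2=2L(v)-2N(v)>y$.

Let $\hat v$ attain $U$, and use hats for values at $\hat v$. Optimality along the ray through $\hat v$ gives $\hat N\le\hat L$, with equality if $|\hat v|<\varepsilon$. If $|\hat v|=\varepsilon$, then $U\ge\hat N/2\ge\lambda\varepsilon^2/4=16\Lambda t$. Hence
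\begin{equation}\label{eq:ray}
\hat Q\le\hat N\le\hat L\le2U,\qquad\text{and}\qquad\hat L=2U\ \text{ if }\ U<16\Lambda t .
\end{equation}
Since $s-s^2/2\le2\log(1+s/2)$ for $s\ge-1$, we have $U\le W(1)$. By \eqref{eq:crude} and \eqref{eq:chilower},
\begin{equation}\label{eq:far}
\pr[U\ge16\Lambda t]\le3^pe^{-4\Lambda t}\le\rho\,e^{-t}\le\rho\,\pr[\chi^2_p>t].
\end{equation}

\smallskip
\emph{Step 2: deleting one observation.}
Define $U_i$ like $U$, with $f_i$ omitted from $L$ and $Q$. Put $e_i=U_i-U+\hat f_i$. Omitting $f_i$ decreases $N$ by an amount between $0$ and $f_i^2$, so
\begin{equation}\label{eq:ei}
|U_i-U|\le2\varepsilon,\qquad0\le e_i\le3\varepsilon .
\end{equation}
We show that
\begin{equation}\label{eq:sumei}
\sum_ie_i\le U+64p .
\end{equation}
The set of pairs that lie coordinatewise below $(\Phi_{1/2}(v),\Phi_1(v))$ for some $|v|\le\varepsilon$ is convex, and it does not meet $(U,\infty)^2$. A separating line gives $\omega\in[1/2,1]$ such that $\Phi_\omega\le U$ on the ball. Since $\Phi_\omega(\hat v)\ge U$, equality holds at $\hat v$. Put
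\[
\Delta_j=f_j-\hat f_j,\qquad k_j=(1-\omega\hat f_j)\Delta_j,\qquad
k_0(v)=\tfrac12(1-\omega)\lambda\big(|\hat v|^2-|v|^2\big).
\]
These functions are concave and vanish at $\hat v$, and $k_j\ge-1$ for $j\ge1$. They satisfy
\[
\Phi_\omega-U=k_0+\sum_{j=1}^n\Big(k_j-\frac\omega2\Delta_j^2\Big).
\]
On the geodesic $(v_s)$ from $\hat v$ to $v$ we have $f_j(v_s)\ge\hat f_j+s\Delta_j(v)$, and hence
\[
0\ge\Phi_\omega(v_s)-U\ge s\sum_{j=0}^nk_j(v)-\frac{\omega s^2}2\sum_{j=1}^n\Delta_j(v)^2 .
\]
Letting $s\downarrow0$ shows that $\sum_{j=0}^nk_j\le0$.

The objective that defines $U_i$ is at most $\Phi_\omega-f_i+\omega f_i^2/2$. Also $\omega\Delta_j^2/2\ge3k_j^2/16$ for small $\varepsilon$. Therefore
\[
e_i\le\frac12\hat f_i^2+\max_{|v|\le\varepsilon}\bigg[k_0+\sum_{j\in[n]\setminus\{i\}}\Big(k_j-\frac3{16}k_j^2\Big)\bigg].
\]
Lemma \ref{lem:influence} and \eqref{eq:ray} now give \eqref{eq:sumei}.

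\smallskip
\emph{Step 3: a Stein inequality.}
Let $h$ and $\gamma_0$ be as in Lemma \ref{lem:gamma}, and let $\kappa\in[1/2,1]$. The parameters $m$, $x$ and $\kappa$ will be chosen shortly. Form the variables $a_i$ of Lemma \ref{lem:loo} on the ball of radius $3\varepsilon$, and put
\[
\Xi=\frac12\sum_i(a_i-1)h(\kappa U_i).
\]
Since $U_i$ does not involve $f_i$, \eqref{eq:evalue} gives $E\Xi\le0$. We now bound $\Xi$ from below for each sample. Let
\[
s=\kappa U,\qquad\gamma=\kappa\sup\{\gamma_0(s'):\ s'\ge0,\ |s'-s|\le2\varepsilon\}\in[-1,1].
\]
Apply Lemma \ref{lem:loo} with $\psi^2=h(s)$, $\psi_i^2=h(\kappa U_i)$ and $v=(2-\gamma)\hat v$. By \eqref{eq:ei},
\[
\psi_i/\psi=\exp\{\gamma_i(e_i-\hat f_i)/2\}\qquad\text{for some }\gamma_i\in[-1,\gamma].
\]
Taylor expansion gives
\[
\sqrt{g_i(v)}-\psi_i/\psi=\frac{2-\gamma+\gamma_i}2\,\hat f_i+O(\hat f_i^2+e_i).
\]
The coefficient of $\hat f_i$ lies in $[0,1]$. Hence, by \eqref{eq:ray}, \eqref{eq:ei} and \eqref{eq:sumei},
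\[
\sum_i\big\{\sqrt{g_i(v)}-\psi_i/\psi\big\}^2\le\hat Q+O(\varepsilon)\sum_i(\hat f_i^2+e_i)\le\hat N+O(\varepsilon)(U+p).
\]
Moreover $B\max_i\psi_i^2\le\{1+O(\varepsilon)\}\psi^2$ and $\sum_if_i(v)-\hat N=2U-\gamma\hat L$. Thus there is an absolute constant $C_1$, not depending on $m$, $x$ or $\kappa$, such that
\[
\Xi\ge h(s)\Big\{U-\frac{\gamma\hat L}2-\frac p2-C_1\varepsilon(U+p)\Big\}.
\]
Choose
\[
a=1+2C_1\varepsilon,\qquad m=\frac{ap}2,\qquad x=\frac{a^2t}{2(1-\rho)},\qquad\kappa=1-(C_1+4)\varepsilon .
\]
Then $x\ge\max(m,1)$, and the last inequality reads
\begin{equation}\label{eq:Xi}
\Xi\ge h(s)\big\{s+4\varepsilon U-\gamma\hat L/2-m\big\}.
\end{equation}

\smallskip
\emph{Step 4: conclusion.}
We claim that
\begin{equation}\label{eq:pointwise}
\Xi\ge\one\{s>x+2\varepsilon,\ U<16\Lambda t\}-\bar G_m(x).
\end{equation}
If $U\ge16\Lambda t$ and $\gamma<0$, then \eqref{eq:Xi} gives $\Xi\ge h(s)(s-m)\ge0$, which is enough. In all other cases \eqref{eq:ray} gives $\gamma\hat L/2\le\gamma U$, and there are two possibilities.

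If $s\notin(x,x+2\varepsilon]$, the properties of $\gamma_0$ give $\gamma U\le s\gamma_0(s)+4\varepsilon U$. Then \eqref{eq:pointwise} follows from \eqref{eq:Xi} and \eqref{eq:stein}.

If $s\in(x,x+2\varepsilon]$, then $\gamma U=s\gamma_0(x)$. Since $\gamma_0(x)\le1$ and $h(s)\le h(x)$,
\[
\Xi\ge h(s)\{x-x\gamma_0(x)-m\}=-\frac{h(s)}{h(x)}\bar G_m(x)\ge-\bar G_m(x).
\]
This proves \eqref{eq:pointwise}.

By Lemma \ref{lem:gamma}(i),
\[
\bar G_m(x)\le(1-\rho)\,\bar G_{ap/2}(a^2t/2)\le(1-\rho)\,\pr[\chi^2_p>t].
\]
Take expectations in \eqref{eq:pointwise} and add \eqref{eq:far}. With $y=(x+2\varepsilon)/\kappa$, this gives $\pr[U>y]\le\pr[\chi^2_p>t]$. Finally $y\ge t/2$ and $2(1+\rho)y=\{1+O(\varepsilon)\}t$, so \eqref{eq:WU} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:EL}}
We must show that large multipliers contribute almost nothing. Section \ref{sec:examples} shows that a uniform lower bound on empirical second moments is not available. We use Lemma \ref{lem:basis} as a sample compression scheme \cite{FW} instead.

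Rescale so that $r=1$, and hence $\sigma\le1$. Put
\[
f_i(v)=\langle v,Y_i\rangle\one\{|Y_i|\le1\},\qquad g_i=1+f_i,\qquad\ell=\sum_i\log g_i,\qquad\rho=\frac1\sigma\sqrt{\frac{32t}n}.
\]
By Proposition \ref{prop:dual}, $-2\log\mathcal R_n(x_0)=2\sup_T\ell$ outside an event of probability at most $n\,\pr[|Y|>1]$. If $C$ is large enough, the hypothesis $C\delta\le1$ implies
\[
\rho\le1/4,\qquad b\le1,\qquad n\sigma^2\ge128\,t\log n .
\]

\emph{Small multipliers.}
By \eqref{eq:foc}, $Ef_i(v)\le b|v|$, so the functions $\tilde f_i=(f_i-b|\cdot|)/2$ are independent scores. For $|v|\le\rho$,
\[
\log g_i(v)\le\log\{1+\tilde f_i(2v)\}+2b\rho .
\]
Apply Theorem \ref{thm:main}(ii) to these scores, with radius $2\rho$ and with $t/(1-1/n)$ in place of $t$. The quantities $\rho\sqrt{\log\{e/(2\rho)\}}$, $nb\rho/t$ and $1/n$ are all $O(\delta)$. Using Lemma \ref{lem:gamma}(i), we find a number $y=\{1+O(\delta)\}t\in[t,2t]$ such that
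\begin{equation}\label{eq:small}
\pr\Big[2\max_{|v|\le\rho}\ell(v)>y\Big]\le(1-1/n)\,\pr[\chi^2_p>t].
\end{equation}
By \eqref{eq:small} and \eqref{eq:chilower}, it remains to show that the event
\[
\mathcal E=\Big\{2\max_{|v|\le\rho}\ell(v)\le y,\quad2\sup_T\ell>y+3/n\Big\}
\]
has probability at most $n^{-1}e^{-t}$.

\smallskip
\emph{Large multipliers.}
Let $\varphi(g)=\log g-1+1/g\ge0$. We have $\varphi(g)\ge|\log g|-1$ for $g>0$, and $\varphi(g)\ge(g-1)^2/8$ for $0<g\le2$. If $\ell(v)$ is finite and $s\mapsto\ell(sv)$ has a nonnegative derivative at $s=1$, then $\sum_i\{1-1/g_i(v)\}\ge0$, so
\begin{equation}\label{eq:radial}
\sum_i\varphi\{g_i(v)\}\le\ell(v).
\end{equation}

Suppose that $\mathcal E$ occurs. On some ray from $o$ there is a first point $v$ with $2\ell(v)=y+3/n$. By \eqref{eq:radial}, $|\log g_i(v)|\le t+3\le n-1$ for every $i$. Let $\log w_i$ be the largest multiple of $n^{-2}$ that is strictly less than $\log g_i(v)$. Each $w_i$ then belongs to a fixed set of $2n^3+1$ numbers.

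By Lemma \ref{lem:basis} with $K=T$, the point $v'=v_{[n]}(w)$ equals $v_J(w)$ for some $J$ with $|J|\le p$. Since $2\ell(v')\ge2\sum_i\log w_i>y$, we have $|v'|>\rho$. Let $u=v'/|v'|$. The concave function $s\mapsto\ell(su)$ is larger at $|v'|$ than at $\rho$, so \eqref{eq:radial} applies at $\rho u$. It gives
\begin{equation}\label{eq:flat}
\sum_{i\notin J}f_i(u)^2\le\frac{8\,\ell(\rho u)}{\rho^2}\le\frac{8t}{\rho^2}=\frac{n\sigma^2}4 .
\end{equation}

There are at most $\{1+n(2n^3+1)\}^p\le n^{6p}$ possible pairs $(J,(w_j)_{j\in J})$. For a fixed pair, $u$ is a function of $(X_j)_{j\in J}$ whenever it is defined. Given these observations, the terms on the left of \eqref{eq:flat} are independent, lie in $[0,1]$, and have total mean at least $(n-p)\sigma^2\ge n\sigma^2/2$. By Chernoff's bound, \eqref{eq:flat} has probability at most $e^{-n\sigma^2/16}\le n^{-8t}$. Hence
\[
\pr[\mathcal E]\le n^{6p-8t}\le n^{-2t}\le n^{-1}e^{-t},
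\]
as required.\qed

\subsection{Proof of Corollary \ref{cor:regions}}
(i) For $y>1$, Markov's inequality and Theorem \ref{thm:main}(i) with $\theta=1-1/y$ give
\[
\pr[W_n(x_0;R)>2p\log(1+\rho)+2py]\le e^{-p(y-1-\log y)}.
\]
Take $y=1+s+s^2/2$ with $s^2=2p^{-1}\log(1/\alpha)$, and use $\log y\le s$.

(ii) We have $\pr[\chi^2_1>2]>0.15$. For $p\ge2$, log-concavity of the density gives $\pr[\chi^2_p>p]\ge1/e$. So $c_p(\alpha)\ge\max(p,2)$ and Theorem \ref{thm:main}(ii) applies. If $T_{x_0}=\R^p$, then \eqref{eq:foc} says that $EY=0$. By Theorem \ref{thm:owen}, the constraint $|v|\le1/R$ is inactive with probability tending to one, and $W_n(x_0;R)$ converges in law to $\chi^2_p$. Since $c\to c_p(\alpha)$, the coverage tends to $1-\alpha$.

(iii) Put $\epsilon=C(r/\sigma)\{c_p(\alpha)\log n/n\}^{1/2}$ and $t=c_p(\alpha)/(1+\epsilon)$. Stirling's formula gives $\sup_ssG_{p/2}'(s)\le\sqrt p$, so $\pr[\chi^2_p>t]\le\alpha+\epsilon\sqrt p$. If $\epsilon\sqrt p\le0.05$, then $t\ge\max(p,2)$, and \eqref{eq:headline} bounds the noncoverage by $\alpha+\epsilon\sqrt p$. Otherwise $20\epsilon\sqrt p>1$ is a trivial bound. It remains to note that $c_p(\alpha)/p$ is bounded in $p$.

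(iv) Let $\bar x_n$ be the sample mean, $x\in\mathcal C(c)$ and $\Delta=d(x,\bar x_n)>0$. Since $\log_x$ is $1$-Lipschitz,
\[
2\langle\log_x\bar x_n,Y_i\rangle\ge\Delta^2+d(x,X_i)^2-d(\bar x_n,X_i)^2 .
\]
By the variance inequality \cite[Proposition 4.4]{Sturm}, the average over $i$ of $d(x,X_i)^2-d(\bar x_n,X_i)^2$ is at least $\Delta^2$. So the unit vector $u$ that points towards $\bar x_n$ satisfies $\sum_i\langle u,Y_i\rangle\ge n\Delta$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, Proposition \ref{prop:dual} gives $c/2\ge n(s\Delta-s^2r^2)$ for $0<s\le1/(2R)$. The choice $s=\min\{r^{-1}\sqrt{c/(2n)},\,1/(2R)\}$ gives the stated bound.\qed

\end{document}
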